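# Denoising Without Generation: A Sharp Degree Threshold for Score-Based Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for score-based graph generative models (SGGMs) take an accurate score network as given. We determine what networks of limited degree actually generate when the data are Gaussian-weighted graphs with planted communities. On a latent-position model with $N$ nodes, the minimizer of the score-matching loss over all polynomials of degree $D$ is asymptotically Bayes-optimal once $D\gg\log N$. Yet, with its output clipped to the scale of the signal, it generates graphs with the spectrum of pure noise for every $D\ll N^{1/5}$. This failure is unconditional and occurs without an information–computation gap. The exponent is sharp for bounded spectral networks: all of them fail below degree $N^{1/5}$, and an explicit one succeeds at degree $N^{1/5+\kappa}$ for every $\kappa>0$. Informative node features remove the barrier. With features of any fixed positive strength, the same training procedure at degree $O(\log N)$ has KL error $O(1/N)$. For block models, we also show that a sufficiently small score error forces a fixed polynomial filter to generate no communities.

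## 1. Introduction

A **score-based graph generative model (SGGM)** turns a Gaussian matrix into a graph by following a learned reverse diffusion [1]. Su and Wu [2] study SGGMs as a system of two stochastic differential equations (SDEs), one for the structure and one for the node features. Their bounds assume that the score has been learned accurately. They leave two directions open: accounting for the learning process, and analyzing a concrete model such as the contextual stochastic block model [3].

Both directions lead to one question: *does a network trained to denoise graphs with communities generate graphs with communities?*

**Gap in Existing Research.** Standard convergence bounds require the squared score error, summed over all $N^2$ entries, to be small. A network can be asymptotically optimal at denoising while this sum diverges, and the bounds then say nothing. Lower bounds on score error do not settle the question either, since an inaccurate drift can still produce good samples [4].

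**Problem Studied and Challenges.** We analyze the generated graph directly. *First*, the sampler leaves the training distribution, so the loss does not control the network along its path. *Second*, a community appears as a single eigenvalue outside the bulk of the spectrum, which averaged estimates cannot see. *Finally*, a matching construction must separate exactly one eigenvalue from many that the network initially cannot distinguish.

**Our Contributions and Results.**

1. **A sharp threshold for creating communities.** Every bounded spectral network of degree $o(N^{1/5})$ leaves the spectrum of the noise asymptotically unchanged, however it was trained (Theorem 4.1). Degree $N^{1/5+\kappa}$ suffices to generate the latent-position model (Theorem 4.2).
2. **Optimal denoising with failed generation.** Without informative features, the clipped score-matching minimizer over *all* degree-$D$ polynomials denoises optimally and has total variation error tending to one, for $\log N\ll D\ll N^{1/5}$ (Theorem 4.3).
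3. **Coupling reduces the degree exponentially.** With informative features, the same procedure has KL error $O(1/N)$ at degree $O(\log N)$ (Theorem 4.4).
4. **Accuracy forces collapse.** For block models of any strength, every sufficiently accurate fixed filter generates the spectrum of noise. No clipping is involved (Theorem 4.5).

## 2. Related Work

**Graph Generation Methods.** Wang et al. [5] expand the score in graph polynomials and relate its approximation to subgraph counting. Khalafi et al. [6] study graph denoisers built from spectral functions and graph filters. Jamadandi, Keriven and Roumy [7] prove that standard graph neural networks, applied to an Erdős–Rényi graph with constant features, predict nearly constant edge probabilities. They propose diffusing latent node variables as a remedy. Their theorem concerns one evaluation of a fixed network. Ours follow the whole reverse process and allow the degree to grow polynomially.

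**Convergence and Failure of Diffusion Samplers.** General guarantees reduce sampling to score estimation [2, 8]. Montanari and Wu [9] construct accurate drifts for sampling a spike given an observed matrix. Ghio et al. [10] argue that first-order phase transitions obstruct diffusion sampling.

The closest work is that of Montanari and Vu [4]. Assuming a conjectured information–computation gap, they construct nearly optimal efficient drifts that sample incorrectly. They also prove failure for nearly optimal drifts that are sufficiently Lipschitz and behave optimally on pure noise. The idea that a good denoiser can leave the sampler trapped in noise comes from their work. Here the phase transition is continuous and there is no computational gap. We assume no Lipschitz bound, and we locate the degree at which the obstruction ends.

**Low-Degree Estimation.** Polynomial degree is a standard complexity measure for estimators [11, 12]. Our results separate the degree needed for estimation from the degree needed for generation.

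## 3. Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms. Eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, with unit eigenvectors $u_i$. A GOE matrix $H$ is symmetric, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it.

Let $\rho$ be the semicircle law on $[-2,2]$. Define $\Gamma$ by $\rho([\Gamma(\theta),2])=\theta$, and put $\gamma_i=\Gamma(i/N)$. Then
$$2-\Gamma(\theta)\asymp\theta^{2/3},\qquad |\Gamma(\theta)-\Gamma(\theta')|\lesssim|\theta-\theta'|^{2/3}.$$
Throughout, $N$ is large and $D\ge1$. Constants are absolute in Theorems 4.1 and 4.5, and elsewhere may depend on the fixed parameters.

### 3.1 Graph Models

The centered, weighted adjacency matrix is $A=S+H$, with the signal $S$ independent of $H$.

- **Block models.** The entry $S_{ij}$ depends only on the blocks of $i$ and $j$, so the rank of $S$ is at most the number of blocks. The two-block model has $S=\beta\sigma\sigma^\top/N$ with $\sigma\in\{\pm1\}^N$.
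- **The contextual latent-position model $\mathrm{CL}(\beta,\mu)$.** For independent $v,v'\sim\mathcal N(0,I/N)$,
$$A=\beta vv^\top+H,\qquad X=\mu v+v'.$$
The signs of $v$ define two communities. This is a Gaussian-label analogue of the model in [3].

For fixed $\beta>1$, both rank-one models satisfy $\lambda_1(A)\to\beta+1/\beta>2$, and the top eigenvector correlates with the communities.

### 3.2 SGGMs via a System of SDEs

**Forward Process.** Let $W$ and $w$ be independent Brownian motions with $W_1\sim\mathrm{GOE}$ and $w_1\sim\mathcal N(0,I/N)$. The forward process is
$$dA_t=-\tfrac12A_t\,dt+dW_t,\qquad dX_t=-\tfrac12X_t\,dt+dw_t .$$
Its stationary law is denoted by $\Pi$. At time $t$ the model keeps its form, with $(S_t,\beta_t,\mu_t)=e^{-t/2}(S,\beta,\mu)$.

**Reverse Process.** Put $M_t=\mathbb E[S_t\mid A_t,X_t]$ and $M'_t=\mathbb E[\mu_tv\mid A_t,X_t]$. The partial scores are $\frac N2(M_t-A_t)$ and $N(M_t'-X_t)$. Score matching therefore fits networks $f_t$ and $g_t$ to $M_t$ and $M_t'$ in mean square. The per-entry score error, in units where the noise entries have variance one, is
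$$\epsilon_t^2=N^{-1}\,\mathbb E\|f_t-M_t\|_F^2 .$$
We call $f$ *asymptotically Bayes-optimal* if $\int_0^\infty\mathbb E\|f_t-M_t\|_F^2\,dt\to0$. For $\mathrm{CL}(\beta,0)$ with $\beta>1$, this integral has a positive limit when $f=0$ (Lemma A.6).

**Functional Form of Score Networks.** A *spectral network of degree $D$* has the form
$$f_t(Y)=\sum_{k=0}^Dc_k(t,Y)\,Y^k ,$$
where the scalars $c_k$ are arbitrary measurable functions of time and of the whole graph. It is *$b$-bounded* if $\|f_t(Y)\|_F\le b$ everywhere. It is a *fixed filter* if the $c_k$ are bounded functions of $t\in[0,T]$ alone.

The *trained polynomial model of degree $D$* for $\mathrm{CL}(\beta,\mu)$ has no architectural restriction. At each $t$, minimize the population score-matching loss over all polynomials of degree at most $D$ in the entries of $(A_t,X_t)$. Then clip each output by projecting it onto the Frobenius or Euclidean ball of radius $2\max(1,\beta,\mu)$. This ball contains the signal with probability $1-e^{-cN}$. Such a projection is also used in [4, 9].

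**Sampling Process.** Start from $(Y_0,\hat X_0)\sim\Pi$ and run
$$dY_\tau=\big[-\tfrac12Y_\tau+f_{T-[\tau]}(Y_{[\tau]},\hat X_{[\tau]})\big]d\tau+dW_\tau,\qquad0\le\tau\le T\le N, \tag{1}$$
together with the analogous equation for $\hat X$, driven by $g$ and $w$. In continuous time, $[\tau]=\tau$. On a grid, $[\tau]$ is the most recent grid point and the linear part is integrated exactly. For bounded networks, the solution exists and is unique in law.

### 3.3 Graph Generation Paradigms

Following [2], we consider *joint generation*, and *structure generation with fixed features*, in which $X$ is given and only $A$ is diffused. When $\mu=0$ the features are independent of the graph, and the task is to generate the structure alone. Block models are considered without features.

## 4. Main Results

### 4.1 Convergence Results

**Theorem 4.1 (Collapse Below Degree $N^{1/5}$).** There are absolute constants $c,C>0$ with the following property. Let $b\ge1$ and $b^2D^5\le cN$. For every $b$-bounded spectral network of degree $D$, in continuous time or on any grid, with probability at least $1-1/N$,
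$$\sup_{\tau\le T}\,\max_i|\lambda_i(Y_\tau)-\gamma_i|\le Cb\sqrt{D/N}.$$

**Theorem 4.2 (Generation Above Degree $N^{1/5}$).** Fix $\beta>1$ and $\kappa>0$, and let $T\ge2\log\beta$. For $\mathrm{CL}(\beta,0)$ there is an asymptotically Bayes-optimal, $\beta$-bounded spectral network of degree at most $N^{1/5+\kappa}$ whose continuous-time output can be coupled with $A$ so that
$$\|Y_T-A\|\to0\quad\text{in probability}.$$

**Theorem 4.3 (Trained Models without Informative Features).** Fix $\beta>1$, and consider the trained polynomial model of degree $D$ for $\mathrm{CL}(\beta,0)$.

- If $D/\log N\to\infty$, the model is asymptotically Bayes-optimal.
- If $D=o(N^{1/5})$, then $\lambda_1(Y_T)\to2$ in probability, in continuous time or on any grid. In particular, $\mathrm{TV}(\mathrm{Law}(Y_T),\mathrm{Law}(A))\to1$.

**Theorem 4.4 (Trained Models with Informative Features).** Fix $\beta,\mu>0$. There is $C=C(\beta,\mu)$ such that, for every $D\ge C\log N$, the trained polynomial model for $\mathrm{CL}(\beta,\mu)$ satisfies, in continuous time,
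$$\mathrm{KL}\big(\mathrm{Law}(A,X)\,\|\,\mathrm{Law}(Y_T,\hat X_T)\big)\le C\big(Ne^{-T}+N^{-1}\big).$$
The same bound holds for structure generation with fixed features, on average over $X$.

**Theorem 4.5 (Accurate Filters Collapse).** There are absolute constants $c,C>0$ with the following property. Let $S$ have finite second moment and rank at most $r$, where $r\ge1$. Suppose a fixed filter of degree $D$ satisfies $\sup_{t\le T}\epsilon_t\le\epsilon$ and
$$(\epsilon^2+r/N)\,D^5\le c.$$
Then, in continuous time or on any grid, with probability at least $1-1/N$ the sampler does not explode and
$$\max_i|\lambda_i(Y_T)-\gamma_i|\le C\sqrt{D(\epsilon^2+r/N)} .$$

The proofs are in Appendix B.

### 4.2 Discussion and Insights

**Source of Error.** The exponent has a short heuristic explanation. At the edge of the spectrum, a polynomial of degree $D$ resolves distances of order $D^{-2}$. A window of that width holds about $N/D^3$ eigenvalues. They share the norm budget $b$, so each is pushed at speed about $b\sqrt{D^3/N}$. The restoring force at distance $D^{-2}$ outside the edge has order $1/D$. The push wins when $b^2D^5\gg N$.

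**Connection with Graph Data.** Strong communities do not remove the obstruction.

**Corollary 4.6.** Fix $\kappa>0$. For the two-block model of any strength $\beta=\beta_N$, the loss-minimizing fixed filter of degree $2\le D\le N^{1/5-\kappa}$ satisfies $\lambda_1(Y_T)\to2$ in probability.

This includes $\beta\asymp\sqrt N$, where each edge weight has a bias comparable to its noise and the data satisfy $\lambda_1(A)\asymp\sqrt N$.

**Role of the Features.** The resolvent that represents the posterior mean has limiting spectral gap $\mu_t^2+(1-\beta_t)_+^2$ (Appendix B.4). Without informative features, this gap closes at $\beta_t=1$. Any fixed $\mu>0$ keeps it open along the whole diffusion. The coupling between the two SDEs thus lowers the required degree from a power of $N$ to $O(\log N)$.

**Remark 4.7.** In Theorem 4.3 the integrated per-entry score error is $o(1/N)$, so the integrated total error is $o(N)$. This does not make the bounds of [2, 8] small. The theorem shows that a total error of $o(N)$ cannot guarantee even the presence of communities.

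**Remark 4.8.** The clipping radius is not delicate. Apply Theorem 4.1 with $b=\sqrt{cN/D^5}$, for $1\ll D\ll N^{1/5}$. With high probability, the *unclipped* minimizer for $\mathrm{CL}(\beta,0)$ either collapses or, at some time, outputs an estimate of norm greater than $b$. Here $b\to\infty$, while the signal has norm about $\beta$.

## 5. Concluding Discussions

For bounded spectral networks, optimal denoising needs only polylogarithmic degree, whereas the degree needed to generate communities is $N^{1/5+o(1)}$. The lower bound applies to the exact polynomial score-matching minimizer, and informative features remove it.

The results concern Gaussian edge weights and population losses. They bound degree rather than running time, since repeated matrix squaring reaches high degree quickly. For discrete block labels, the lower bounds cover spectral networks but not arbitrary entrywise nonlinearities.

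### 5.1 Future Works

**Learning Process.** The network in Theorem 4.2 is constructed explicitly. The exact loss minimizer may need a larger power of $N$, and its exponent remains open.

**Other Graph Models.** It would be useful to extend the threshold to sparse binary graphs, and to determine how it changes when $\mu$ tends to zero with $N$.

## References

[1] J. Jo, S. Lee, S. J. Hwang. Score-based generative modeling of graphs via the system of stochastic differential equations. ICML, 2022.

[2] J. Su, C. Wu. A non-asymptotic convergent analysis for scored-based graph generative model via a system of stochastic differential equations. ICML, 2025.

[3] Y. Deshpande, A. Montanari, E. Mossel, S. Sen. Contextual stochastic block models. NeurIPS, 2018.

[4] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[5] X. Wang, Y. Liu, L. Pang, S. Chen, M. Zhang. Do graph diffusion models accurately capture and generate substructure distributions? arXiv:2502.02488.

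[6] S. Khalafi et al. Graph convolutional attention: a spectral perspective on graph denoising and diffusion. arXiv:2607.06546.

[7] A. Jamadandi, N. Keriven, A. Roumy. When edge independence fails: joint graph diffusion with latent sociability priors. arXiv:2610.13765.

[8] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[9] A. Montanari, Y. Wu. Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.

[10] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.

[11] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

[12] D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[13] L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math., 2012.

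[14] J. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. J. Amer. Math. Soc., 2011.

[15] F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math., 2011.

[16] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.

[17] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.

[18] P. Bourgade, L. Erdős, H.-T. Yau, J. Yin. Fixed energy universality for generalized Wigner matrices. Comm. Pure Appl. Math., 2016.

[19] O. Mangoubi, N. Vishnoi. Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. COLT, 2023.

## Appendix A. Useful Lemmas

### A.1 Known Results

**(F1) GOE spectrum.** For each $\delta>0$, we have $\max_i|\lambda_i(H)-\gamma_i|\le N^{-2/3+\delta}$ with probability at least $1-N^{-100}$ [13]. The rescaled gap $N^{2/3}(\lambda_1(H)-\lambda_2(H))$ converges in law to an almost surely positive limit [14].

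**(F2) Spiked matrices.** The eigenvalue $\lambda_1(\beta vv^\top+H)$ tends to $2$ for $\beta\le1$ and to $\beta+1/\beta$ for $\beta>1$. In the second case $(u_1\cdot v)^2\to1-\beta^{-2}$ [15].

By Gaussian concentration, fixed deviations of $\lambda_1$, $\|H\|$, $|v|$ and $|v'|$ from their limits have probability at most $e^{-cN}$. Also $\mathbb E(1+\|A\|+|X|)^q\le C^q$ for $1\le q\le N$. Hence a function bounded by $(C(1+\|A\|+|X|))^{C\log N}$ has fourth moment $N^{O(1)}$. Its $L^2$ norm on an event of probability $e^{-cN}$ is therefore exponentially small.

**(F3) Dyson Brownian motion** [16, §4.3, after a space-time change]. The eigenvalues of the stationary matrix Ornstein–Uhlenbeck (OU) process solve
$$dy_i=\sqrt{2/N}\,dB_i+\Big[\frac1N\sum_{j\ne i}\frac1{y_i-y_j}-\frac{y_i}2\Big]d\tau. \tag{2}$$
This system has a unique strong solution, and its particles never collide.

**(F4) Approximation.** For all $k,d\ge1$, some polynomial of degree at most $d$ is within $2e^{-d^2/2k}$ of $x^k$ on $[-1,1]$ [17]. Markov's inequality gives $\sup|q'|\le k^2\sup|q|$ on $[-1,1]$ when $\deg q\le k$.

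**(F5) Girsanov bound** (see [8]). For bounded $f$ and $g$, the divergence in Theorem 4.4 is at most
$$\mathrm{KL}(\mathrm{Law}(A_T,X_T)\,\|\,\Pi)+\int_0^T\Big(\frac N4\mathbb E\|f_t-M_t\|_F^2+\frac N2\mathbb E|g_t-M'_t|^2\Big)dt .$$

### A.2 Polynomials on a Regular Spectrum

For a list $x_1\ge\dots\ge x_n$, put $\Delta(x)=\sup_{0<\theta\le1}|x_{\lceil n\theta\rceil}-\Gamma(\theta)|$. Call the list *$D$-regular* if $\Delta(x)\le1/(4D^2)$. Write $\|p\|_\rho$ for the norm of $L^2(\rho)$. The next lemma is a form of the classical Marcinkiewicz–Zygmund and Nikolskii inequalities.

**Lemma A.1.** If $x$ is $D$-regular and $\deg p\le D$, then
$$\tfrac12\|p\|_\rho\le\Big(\frac1n\sum_ip(x_i)^2\Big)^{1/2}\le2\|p\|_\rho,\qquad\max_i|p(x_i)|\le4D^{3/2}\|p\|_\rho .$$

*Proof.* The Chebyshev polynomials $\pi_k(x)=U_k(x/2)$ are orthonormal for $\rho$. They satisfy $|\pi_k|\le k+1$ on $[-2,2]$, and
$$\pi_k'=\sum_{j<k,\ k-j\text{ odd}}(j+1)\pi_j.$$
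Hence $\sup_{[-2,2]}|p|\le(2D)^{3/2}\|p\|_\rho$. Bounding differentiation by its Hilbert–Schmidt norm gives $\|p'\|_\rho\le D^2\|p\|_\rho$.

Expand $p(x_{\lceil n\theta\rceil})$ in its Taylor series around $\Gamma(\theta)$. The term of order $j$ has $L^2(d\theta)$ norm at most $4^{-j}\|p\|_\rho/j!$, with equality for $j=0$. Its supremum is at most $(2D)^{3/2}4^{-j}\|p\|_\rho/j!$. Sum over $j$ and use $e^{1/4}<1.3$. ∎

### A.3 Eigenvalues under a Drift

Let $dY=(-Y/2+F_\tau)d\tau+dW$, where $Y_0\sim\mathrm{GOE}$ and $F$ is bounded and progressively measurable. By Girsanov's theorem and (F3), the eigenvalues $x_i$ of $Y$ never collide. By Itô's formula they solve (2) with the additional drift $\varphi_i=u_i^\top F_\tau u_i$, for independent Brownian motions $B_i$. Note that $\sum_i\varphi_i^2\le\|F_\tau\|_F^2$ and $|\varphi_i|\le\|F_\tau\|$.

We use the coupling of [18]. Let $y$ solve (2) with the same $B_i$ and with $y(0)=x(0)$. Then $d=x-y$ satisfies $d(0)=0$ and
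$$d_i'=\varphi_i-\frac{d_i}2-\sum_{j\ne i}K_{ij}(d_i-d_j),\qquad K_{ij}=\frac1{N(x_i-x_j)(y_i-y_j)}>0. \tag{3}$$
The process $y$ has the law of the stationary OU spectrum. Apply (F1) on a time grid of mesh $N^{-10}$, and Weyl's inequality between grid points. This shows that
$$\mathcal R_\delta=\Big\{\sup_{\tau\le T}\max_i|y_i-\gamma_i|\le N^{-2/3+\delta}\Big\}$$
has probability at least $1-1/N$.

**Lemma A.2 (Confinement).** There are absolute constants $c_0,C>0$ with the following property. Let $D\le N^{1/5}$ and $\eta D^{5/2}\le c_0$. Suppose that whenever $Y$ has $D$-regular spectrum, $f_t(Y)=p(Y)$ for some $p=p_{t,Y}$ with $\deg p\le D$ and $\|p\|_\rho\le\eta$. Then, with probability at least $1-1/N$, the sampler (1) satisfies
$$\sup_{\tau\le T}\max_i|x_i-\gamma_i|\le C\eta\sqrt D+N^{-3/5}.$$

*Proof.* Let $\tau_*$ be the first time at which $\Delta(x)\ge1/(4D^2)$, and switch the network off from that time on. Before $\tau_*$ it is evaluated only at regular matrices, also when a grid is used. By Lemma A.1 the drift is bounded, and the average of $|\varphi_i|$ over any $k$ indices is at most
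$$\Phi_k=\min\big\{2\eta\sqrt{N/k},\ 4\eta D^{3/2}\big\}.$$
Work on $\mathcal R_{1/30}$, where $\Delta(y)\le N^{-3/5}$, and on the interval $[0,\tau_*\wedge T]$.

Let $a_k(\tau)$ be the average of the $k$ largest values among the $d_i(\tau)$, and put $\hat a_k=\sup_\tau a_k\ge0$. The function $a_k$ is a maximum of finitely many absolutely continuous functions. For almost every $\tau$, its derivative is therefore the average of $d_i'$ over any maximizing set $\mathcal I$. Interactions inside $\mathcal I$ cancel, so
$$a_k'\le\Phi_k-\frac{a_k}2-\frac1k\sum_{i\in\mathcal I,\,j\notin\mathcal I}K_{ij}(d_i-d_j). \tag{4}$$
Every term in the sum is nonnegative. In particular, $\hat a_k\le2\Phi_k$.

Now let $l\ge k$ satisfy $N/D^3\le l\le N/2$, and put $\omega_l=(N/l)^{1/3}$. Extend $\mathcal I$ to a set $\mathcal I'$ indexing the $l$ largest values. For each $i\in\mathcal I$, a window of $2l$ consecutive indices containing $i$ includes $l$ indices $j\notin\mathcal I'$. For these indices, $d_j\le a_l$. Regularity also gives
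$$|x_i-x_j|,\ |y_i-y_j|\lesssim D^{-2}+(l/N)^{2/3}\lesssim(l/N)^{2/3},$$
so $K_{ij}\ge c\,\omega_l/l$. Keeping only these terms in (4) yields
$$a_k'\le\Phi_k-a_k/2-c\,\omega_l(a_k-a_l).$$
The right side is negative whenever $a_k>\hat a_l+\Phi_k/(c\,\omega_l)$. Hence
$$\hat a_k\le\hat a_l+C\Phi_k/\omega_l. \tag{5}$$

If $D=1$, then already $\hat a_1\le8\eta$. Otherwise put $k_j=2^j\lceil N/D^3\rceil$, and let $J$ be the first index with $k_J>N/4$. Then $k_J\le N/2$ and $\hat a_{k_J}\le8\eta$. By (5), for $j<J$,
$$\hat a_{k_j}-\hat a_{k_{j+1}}\lesssim\eta(N/k_j)^{1/6}\le2^{-j/6}\eta\sqrt D,\qquad\hat a_1-\hat a_{k_0}\lesssim\eta D^{3/2}/D.$$
Summing gives $\hat a_1\lesssim\eta\sqrt D$. The same argument applies to $-d$.

Thus $\Delta(x)\le N^{-3/5}+C\eta\sqrt D$ up to time $\tau_*\wedge T$. For small $c_0$ this is strictly less than $1/(4D^2)$. By continuity, $\tau_*>T$. ∎

The gap comparison in the next lemma follows an idea from [19].

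**Lemma A.3 (Monotone Drifts).** If $\varphi_1\ge\dots\ge\varphi_N\ge0$ at all times, then $d_1\ge\dots\ge d_N\ge0$ at all times. In particular, $x_i-x_j\ge y_i-y_j$ for $i<j$.

*Proof.* Consider a linear system $e'=J(\tau)e+\phi$ with $e(0)=0$. If $J$ is continuous with nonnegative off-diagonal entries and $\phi\ge0$, then $e\ge0$. Applied to (3), this gives $d\ge0$.

The gaps $z_i=x_i-x_{i+1}$ have drift $\Psi_i(z)+\varphi_i-\varphi_{i+1}$, where
$$\Psi_i(z)=\frac2{Nz_i}-\frac{z_i}2-\frac1N\sum_{j\ne i,i+1}\frac{z_i}{(x_i-x_j)(x_{i+1}-x_j)} .$$
This function is smooth on the positive orthant and nondecreasing in each $z_j$ with $j\ne i$. The difference between the gaps of $x$ and those of $y$ therefore solves a system of the above form. Its matrix $J$ is the average of $\nabla\Psi$ along the segment joining the two gap vectors. ∎

**Lemma A.4 (Short-Range Repulsion).** Fix $T_0$ and $0<\delta<1/6$. For integers $m\ge1$ and $N^{2\delta}m\le m'\le N/2$, put
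$$V_{m,m'}=\frac1{mN}\sum_{i\le m<j\le m'}\frac1{y_i-y_j}.$$
With probability $1-o(1)$, all such pairs satisfy $\int_0^{T_0}V_{m,m'}\,d\tau\lesssim(m'/N)^{1/3}$.

*Proof.* Work on $\mathcal R_\delta\cap\{\max_i|B_i(T_0)|\le N^\delta\}$, and put $\zeta=N^{-2/3+\delta}\le(m'/N)^{2/3}$. By (2), the drift of $\bar y=m^{-1}\sum_{i\le m}y_i$ is at least
$$V_{m,m'}+\frac1N\sum_{j>m'}\frac1{2+2\zeta-\gamma_j}-1-\zeta .$$
Since $\int_0^1(2-\Gamma(\theta))^{-1}d\theta=1$, the middle term is at least
$$1-C(m'/N)^{1/3}-C\zeta(m'/N)^{-1/3}\ge1-C'(m'/N)^{1/3}.$$
The total increment of $\bar y$ is at most $2\zeta$, and its martingale part is $O(N^{-1/2+\delta})$. Integrating proves the claim. ∎

### A.4 Posterior Identities

In $\mathrm{CL}(\beta,\mu)$, write $\langle\cdot\rangle$ for expectation given $(A,X)$, and set
$$Q=(1+\mu^2+\beta^2)I-\beta A,\qquad h=\mu X,\qquad\xi=\beta^2(|v|^2-1).$$
Every fixed $L^q$ norm of $\xi$ is $O(N^{-1/2})$.

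**Lemma A.5.** The following identities hold:
$$\begin{aligned}
Q\langle v\rangle&=h-\langle\xi v\rangle,\\
Q\langle\xi v\rangle&=\langle\xi\rangle h-\langle\xi^2v\rangle+2\beta^2\langle v\rangle/N,\\
Q\langle vv^\top\rangle&=h\langle v\rangle^\top+I/N-\langle\xi vv^\top\rangle,\\
Q\langle\xi vv^\top\rangle&=h\langle\xi v\rangle^\top+\langle\xi\rangle I/N-\langle\xi^2vv^\top\rangle+2\beta^2\langle vv^\top\rangle/N .
\end{aligned}$$

*Proof.* The posterior density of $v$ is proportional to $e^{-NE(v)}$, where
$$E(v)=\tfrac12(1+\mu^2)|v|^2+\tfrac14\beta^2|v|^4-\tfrac12\beta v^\top Av-h\cdot v .$$
Its gradient is $\nabla E=(Q+\xi I)v-h$. Integration by parts gives $\langle\phi\,\nabla E\rangle=\langle\nabla\phi\rangle/N$ for every polynomial $\phi$. Take $\phi=1$, $\xi$, $v_j$ and $\xi v_j$. ∎

The next lemma recovers the known optimality of eigenvalue shrinkage in this model.

**Lemma A.6.** Let $\mu=0$ and $\beta_t\ne1$, and put $b_t=(\beta_t-1/\beta_t)_+$. Then $\mathbb E\|M_t-b_tu_1u_1^\top\|_F^2\to0$, where $u_1$ is the top eigenvector of $A_t$.

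*Proof.* Apply Lemma A.5 at time $t$. The third identity gives $\mathbb E\|Q\langle vv^\top\rangle\|_F^2\lesssim1/N$.

If $\beta_t<1$, then $Q\succeq\frac12(1-\beta_t)^2I$ with high probability, so $M_t\to0$ in probability.

If $\beta_t>1$, the same lower bound holds on $u_1^\perp$, because $\lambda_2(A_t)\le\|H\|$. Since $\langle vv^\top\rangle$ is symmetric, it follows that
$$\big\|\langle vv^\top\rangle-\langle(u_1\cdot v)^2\rangle u_1u_1^\top\big\|_F\to0$$
in probability. By (F2), $(u_1\cdot v)^2\to1-\beta_t^{-2}$ in $L^2$, and so does its conditional expectation.

In both cases, bounded fourth moments upgrade the convergence to $L^2$. ∎

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 4.1

Suppose $Y$ has $D$-regular spectrum and $f_t(Y)=p(Y)$. Since $\|p(Y)\|_F\le b$, Lemma A.1 gives $\|p\|_\rho\le2b/\sqrt N$. Apply Lemma A.2 with $\eta=2b/\sqrt N$. The term $N^{-3/5}$ is absorbed because $b\ge1$. ∎

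### B.2 Proof of Theorem 4.2

We may assume $\kappa\le1/10$. Put
$$k=\lceil N^{2/5+\kappa}\rceil,\qquad\ell=\frac{\log N}k,\qquad\delta=\frac\kappa{10}.$$

**Step 1: the network.** By (F4), some polynomial $q$ of degree $O(\sqrt{k\log N})\le N^{1/5+\kappa}$ is within $N^{-10}$ of $(1-z)^k$ on $[0,2]$. The two derivatives differ by at most $N^{-8}$. Set $\psi(z)=q(z)+N^{-5}(2-z)$. On $[0,1]$, the difference $\psi(z)-(1-z)^k$ is decreasing and lies in $[0,3N^{-5}]$. Define
$$f_t(Y)=b_t\,\frac{\psi(Z)}{\|\psi(Z)\|_F},\qquad Z=\frac{\lambda_1(Y)I-Y}{\lambda_1(Y)-\lambda_N(Y)},$$
with $Z=0$ if $Y$ is a scalar matrix. This is a $\beta$-bounded spectral network.

If $\beta_t<1$, then $f_t=0$. If $\beta_t>1$, the top spectral gap of $A_t$ has a positive limit, so $f_t(A_t)-b_tu_1u_1^\top\to0$ in $L^2$. Moreover $\mathbb E\|f_t-M_t\|_F^2\lesssim e^{-t}$. Lemma A.6 and dominated convergence give Bayes-optimality.

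**Step 2: basic bounds.** The network vanishes until the last $T_0=2\log\beta$ units of sampling time, so the sampler is exactly GOE when this period begins. Restart the clock and the coupling there. The drift then has norm $b(\tau)=2\sinh(\tau/2)$ for $0\le\tau\le T_0$. Work on $\mathcal R_\delta$ and on the event of Lemma A.4.

Since $\psi$ is nonnegative and decreasing, Lemma A.3 applies. By (3), $d_1'\le\beta-d_1/2$, so $d_1\le2\beta$ and $3\le x_1-x_N\le5+2\beta$. Put
$$z_i=\frac{x_1-x_i}{x_1-x_N},\qquad n(\tau)=\#\{i:z_i\le\ell\}.$$
Since $y_1-y_n\le x_1-x_n\lesssim\ell$, rigidity gives $n\lesssim N\ell^{3/2}$. In particular, $n\le N^{2/5}$.

For $i>n$ we have $\psi(z_i)\le2/N$, so $\|\psi(Z)\|_F^2\le(n+4/N)\psi(0)^2$. Concavity of $1-(1-z)^k$ then gives
$$\varphi_1-\varphi_i\gtrsim\frac{b(\tau)(x_1-x_i)}{\ell\sqrt n}\qquad(i\le n). \tag{6}$$
When $n=1$, both $b-\varphi_1$ and $\varphi_2$ are $O(1/N)$.

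**Step 3: one eigenvalue is selected.** We claim that
$$\int_0^{T_0}b(\tau)\,\mathbf 1\{n(\tau)\ge2\}\,d\tau\to0\quad\text{in probability}. \tag{7}$$
Fix a power of two $m$ with $2\le m\lesssim N\ell^{3/2}$. Put $m'=\lceil N^{2\delta}m\rceil$, $\omega_m=(N/m)^{1/3}$, and
$$G=\frac1m\sum_{i\le m}(x_1-x_i),\qquad P=\frac1m\sum_{i\le m}(\varphi_1-\varphi_i)\ge0,\qquad\alpha=N^{-3\delta}(m/N)^{2/3}.$$
The drift of $G$ is
$$P-\frac G2+\frac1N\sum_{j\ge2}\frac1{x_1-x_j}-\frac1{mN}\sum_{i\le m<j}\frac1{x_i-x_j}.$$
By Lemma A.3, the terms with $j\le m'$ contribute at least $-V_{m,m'}$. For $j>m'$, rigidity gives $y_m-y_j\gtrsim(j/N)^{2/3}$. These terms therefore contribute at least
$$-\frac GN\sum_{j>m'}(y_m-y_j)^{-2}\ge-C\omega_mG.$$
The martingale part of $G$ has quadratic variation at rate at most $2/N$. Itô's formula for $\log(G+\alpha)$ gives
$$\int_0^{T_0}\frac P{G+\alpha}\,d\tau\le C\log N+C\omega_m+\frac1\alpha\int_0^{T_0}V_{m,m'}\,d\tau+\frac{T_0}{N\alpha^2}+|\mathcal M|,$$
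where $\mathcal M$ is a stochastic integral with $\mathbb E\mathcal M^2\le2T_0/(N\alpha^2)$.

Here $1/(N\alpha^2)=N^{6\delta}\omega_m/m$. By Lemma A.4, the term containing $V_{m,m'}$ is $O(N^{4\delta}\omega_m)$. By Chebyshev's inequality, $|\mathcal M|\le N^{6\delta}\omega_m$ except with probability $O(N^{-1/5})$. So, with probability $1-o(1)$, all $O(\log N)$ values of $m$ satisfy
$$\int_0^{T_0}\frac P{G+\alpha}\,d\tau\lesssim N^{6\delta}\omega_m. \tag{8}$$

Call a time *good* if $y_1-y_2\ge N^{-2/3-\delta}$. By stationarity and (F1), the other times have expected total length $o(1)$. At good times $G\ge\alpha$. Indeed, $G\ge m^{-1}\sum_{i\le m}(y_1-y_i)$. For $m\le N^{2\delta}$ this is at least $(y_1-y_2)/2\ge\alpha$. For larger $m$ it is at least $c(m/N)^{2/3}\ge\alpha$, by rigidity.

At a good time with $m\le n<2m$, inequality (6) thus gives $P/(G+\alpha)\gtrsim b/(\ell\sqrt m)$. By (8), the integral of $b$ over such times is at most
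$$CN^{6\delta}\,\ell\,N^{1/3}m^{1/6}\lesssim N^{6\delta+1/2}\ell^{5/4}\le N^{-\kappa/2}.$$
Summing over $m$ proves (7). Consequently $\int_0^{T_0}(b-\varphi_1)\,d\tau\to0$ and $\int_0^{T_0}\varphi_2\,d\tau\to0$. These limits, and those below, are in probability.

**Step 4: the other eigenvalues stay in place.** By (3), Lemma A.3 and the bound $d_1-d_2\le x_1-x_2$,
$$d_2'\le\varphi_2+\frac1{N(y_1-y_2)}\le\varphi_2+V_{1,\lceil N^{2\delta}\rceil}.$$
Hence $\sup_\tau d_2\to0$, and so $\sup_\tau\max_{i\ge2}|x_i-\gamma_i|\to0$.

**Step 5: the outlier reaches the correct position.** Put $\tilde x=\max(x_1,2)$. Since $x_1\ge y_1$, we have $\tilde x-x_1\to0$ uniformly. Fix a small $\theta>0$ and split the repulsion $N^{-1}\sum_{j\ge2}(x_1-x_j)^{-1}$ at $j=\theta N$.

The terms with $j\le\theta N$ have time integral $O(\theta^{1/3})$, by Lemmas A.3 and A.4. By Step 4, the remaining terms sum, uniformly in time, to
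$$\int\frac{\rho(ds)}{\tilde x-s}+O(\theta^{1/3})+o(1)=\frac{\tilde x-\sqrt{\tilde x^2-4}}2+O(\theta^{1/3})+o(1).$$
Letting $N\to\infty$ and then $\theta\to0$, we obtain
$$\tilde x(\tau)=2+\int_0^\tau\Big(b-\tfrac12\sqrt{\tilde x^2-4}\Big)ds+e(\tau),\qquad\sup_\tau|e|\to0 .$$
The function $\chi(\tau)=2\cosh(\tau/2)$ solves this equation with $e=0$. The difference $\tilde x-e-\chi$ is absolutely continuous and starts at zero. Since $\sqrt{x^2-4}$ is increasing, this difference moves toward zero whenever its absolute value exceeds $\sup|e|$. Hence $\sup|\tilde x-\chi|\le2\sup|e|$, and $x_1(T_0)\to\beta+1/\beta$.

By (F1), (F2) and interlacing, the data also satisfy $\lambda_1(A)\to\beta+1/\beta$ and $\max_{i\ge2}|\lambda_i(A)-\gamma_i|\to0$. Both matrix laws are invariant under orthogonal conjugation. Coupling them with a common Haar eigenbasis gives $\|Y_T-A\|\to0$. ∎

### B.3 Proof of Theorem 4.3

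Let $f_t^*$ be the minimizer before clipping. It is unique because $(A_t,X_t)$ has a positive density.

**The minimizer is spectral.** Since $\mu=0$, averaging over $X_t$ increases neither the degree nor the loss. So $f_t^*$ depends only on the matrix. Invariance of the model and uniqueness give $f_t^*(OYO^\top)=Of_t^*(Y)O^\top$ for every orthogonal $O$.

Take $Y=\mathrm{diag}(x)$. Equivariance under sign changes makes $f_t^*(Y)$ diagonal. Its first entry is a polynomial of degree at most $D$ that is symmetric in $x_2,\dots,x_N$. It is therefore a polynomial in $x_1$ and the power sums $\sum_{j\ge2}x_j^k=\operatorname{tr}Y^k-x_1^k$, of weighted degree at most $D$. Equivariance under permutations gives the same formula for every diagonal entry.

Thus $f_t^*(Y)=\sum_{k\le D}c_k(t,Y)Y^k$, where each $c_k$ is a polynomial in traces of powers of $Y$. Clipping multiplies this matrix by a scalar, so Theorem 4.1 applies with $b=2\beta$. It gives $\lambda_1(Y_T)\to2$, while $\lambda_1(A)\to\beta+1/\beta$.

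**Clipping does not harm denoising.** Projection onto the ball is 1-Lipschitz, and the distance to the ball is a convex function. By Jensen's inequality and the tail bound for $|v|$,
$$\mathbb E\|f_t-M_t\|_F^2\le2\,\mathbb E\|f_t^*-M_t\|_F^2+Ce^{-t-cN}. \tag{9}$$
This argument also applies when $\mu>0$, and to the feature network.

**Bayes-optimality.** Fix $t$ with $\beta_t\ne1$. If $\beta_t<1$, the zero polynomial has vanishing error by Lemma A.6.

If $\beta_t>1$, choose $x_*$ strictly between $2$ and $\beta_t+1/\beta_t$. Let $p$ be the Bernstein polynomial of $b_t\mathbf 1\{x\ge x_*\}$ on $[-\beta-3,\beta+3]$, of degree $\lceil C_t\log N\rceil$. For large $C_t$, Hoeffding's inequality and (F2) give $\|p(A_t)-b_tu_1u_1^\top\|_F\le1/N$ outside an event of probability $e^{-cN}$. That event is negligible in $L^2$ by (F2). Lemma A.6 then gives $\mathbb E\|p(A_t)-M_t\|_F^2\to0$.

Since $D/\log N\to\infty$, the minimizer eventually does at least as well. Its error is always at most $\mathbb E\|M_t\|_F^2\lesssim e^{-t}$. Inequality (9) and dominated convergence complete the proof. ∎

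### B.4 Proof of Theorem 4.4

We use the notation of Lemma A.5 with the parameters $(\beta_t,\mu_t)$. All constants are uniform in $t\ge0$.

**Step 1: a uniform spectral gap.** By (F2), the least eigenvalue of $Q$ tends to $\mu_t^2+(1-\beta_t)_+^2$, whose infimum over $t$ is positive. For suitable constants, the event
$$\mathcal K=\{Q\succeq cI,\ \|A_t\|+|X_t|\le C\}$$
therefore has probability at least $1-e^{-cN}$. Uniformity in $t$ follows by applying (F2) on a finite grid of values in $[0,\beta]$, since $\lambda_1(\beta_tvv^\top+H)$ is monotone in $\beta_t$.

Write $O_*(s)$ for a random quantity whose norm, multiplied by $\mathbf 1_{\mathcal K}$, is $O(s)$ in every fixed $L^q$. For matrices we use the nuclear norm, so the notation is preserved by taking traces.

**Step 2: expansion of the posterior.** Put $R=Q^{-1}$, $a=Rh$ and $\bar\xi=\langle\xi\rangle$. Conditional expectation contracts $L^q$ norms. Hence $\bar\xi=O_*(N^{-1/2})$, while $\langle\xi^2v\rangle$ and $\langle\xi^2vv^\top\rangle$ are $O_*(1/N)$. The second and fourth identities of Lemma A.5 give
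$$\langle\xi v\rangle=\bar\xi a+O_*(1/N),\qquad\langle\xi vv^\top\rangle=\bar\xi(aa^\top+R/N)+O_*(1/N).$$
Substituting into the first and third identities,
$$\langle v\rangle=a-\bar\xi Ra+O_*(1/N),\qquad\langle vv^\top\rangle=\Sigma_0-\bar\xi\,\Sigma_1+O_*(1/N), \tag{10}$$
where
$$\Sigma_0=aa^\top+R/N,\qquad\Sigma_1=aa^\top R+Raa^\top+R^2/N.$$
Since $\bar\xi=\beta_t^2(\operatorname{tr}\langle vv^\top\rangle-1)$, taking the trace in (10) yields
$$J\bar\xi=\beta_t^2(\operatorname{tr}\Sigma_0-1)+O_*(1/N),\qquad J=1+\beta_t^2\operatorname{tr}\Sigma_1\ge1 .$$

On $\mathcal K$, the function $J$ is $C$-Lipschitz in $(A_t,X_t)$ for the Frobenius and Euclidean norms. Extend it to a globally $C$-Lipschitz function with values in $[1,C]$, and let $J_0$ be the mean of the extension. As a function of the standard Gaussian coordinates of $(v,v',H)$, the extension has gradient of norm at most $C(1+|v|)/\sqrt N$. The Gaussian $L^q$ Poincaré inequality gives $J-J_0=O_*(N^{-1/2})$. Therefore
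$$\bar\xi=\beta_t^2(\operatorname{tr}\Sigma_0-1)/J_0+O_*(1/N). \tag{11}$$

**Step 3: polynomial approximation.** Choose a constant $L$ with $Q\preceq LI$ on $\mathcal K$. For some $k=O(\log N)$, the truncated Neumann series $\tilde R=L^{-1}\sum_{j<k}(I-Q/L)^j$ satisfies $\|\tilde R-R\|\le N^{-2}$ on $\mathcal K$.

Insert (11) into (10) and replace $R$ by $\tilde R$ throughout. This gives polynomials of degree $O(\log N)$ that approximate $\langle v\rangle$ and $\langle vv^\top\rangle$ with error $O_*(1/N)$. The complement of $\mathcal K$ is negligible by (F2).

Multiply these polynomials by $\mu_t$ and $\beta_t$, respectively. The minimizers do at least as well, so (9) gives
$$\mathbb E\|f_t-M_t\|_F^2+\mathbb E|g_t-M_t'|^2\lesssim e^{-t}/N^2 .$$
By convexity of the divergence,
$$\mathrm{KL}(\mathrm{Law}(A_T,X_T)\,\|\,\Pi)\le\tfrac N4\beta_T^2\,\mathbb E|v|^4+\tfrac N2\mu_T^2\lesssim Ne^{-T}.$$
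Now (F5) gives the bound for joint generation.

For fixed features, repeat the argument with $\mu_t\equiv\mu$. Omit the feature equation and apply (F5) conditionally on $X$. ∎

### B.5 Proof of Theorem 4.5

Write $f_t(Y)=p_t(Y)$ and $A_t=S_t+H$. Let $\hat S$ be a best rank-$r$ approximation of $A_t$ in operator norm. Then $\hat S-S_t$ has rank at most $2r$ and operator norm at most $2\|H\|$. Since $M_t$ minimizes the mean squared error, $\mathbb E\|M_t-S_t\|_F^2\lesssim r$. Hence
$$\mathbb E\|p_t(A_t)-S_t\|_F^2\lesssim N\epsilon^2+r. \tag{12}$$

From the spectrum of $A_t$, delete the $r$ largest eigenvalues, the $r$ smallest, and the $r$ at which $|p_t|$ is largest. The remaining list $x$ has length $n\ge N-3r\ge N/2$. By interlacing and (F1), with probability at least $1/2$,
$$\Delta(x)\le N^{-3/5}+C(r/N)^{2/3}\le1/(4D^2).$$
On this event, the Eckart–Young theorem and Lemma A.1 give
$$\|p_t(A_t)-S_t\|_F^2\ge\sum_{i\le n}p_t(x_i)^2\ge\frac n4\|p_t\|_\rho^2 .$$
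Comparing with (12), we get $\|p_t\|_\rho^2\lesssim\epsilon^2+r/N$ for every $t\le T$. Lemma A.2 with $\eta=C\sqrt{\epsilon^2+r/N}$ completes the proof. ∎

### B.6 Proof of Corollary 4.6

Fix an integer $2\le k\le D$. The zero filter has loss $\mathbb E\|S_t\|_F^2=\beta_t^2$.

For $\beta_t\ge1$, expand $A_t^k/\beta_t^{k-1}-S_t$. It consists of $H^k/\beta_t^{k-1}$ and fewer than $2^k$ terms of rank at most one, each of norm at most $(1+\|H\|)^k$. The filter $x^k/\beta_t^{k-1}$ therefore has loss $O_k(1+N\beta_t^{2-2k})$.

Use the zero filter when $\beta_t\le N^{1/(2k)}$, and the second filter otherwise. This shows that the minimizing filter satisfies $\sup_t\epsilon_t^2=O_k(N^{-1+1/k})$. Take $k=\min(D,\lceil1/\kappa\rceil)$. Then $(\sup_t\epsilon_t^2+1/N)D^5\to0$, and Theorem 4.5 applies with $r=1$. ∎
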